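# Sample size thresholds for model-free functional envelopes with Gaussian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many curves are needed to find a functional envelope when no coverage condition is imposed. The curves are Gaussian and fully observed, the link is arbitrary but fixed, and the envelope has fixed dimension and mutually separated eigenvalues. The eigenfunctions are unknown and the rest of the spectrum is arbitrary. We give an explicit threshold in terms of the link and the spectrum. A polynomial-time procedure recovers the envelope and its dimension once the sample size exceeds this threshold and the effective dimension by a polylogarithmic factor. Above the effective dimension, and under a moment condition on the link, the threshold is sharp up to logarithms for a broad class of dimension tests: those arbitrary in the curves and of low order in the responses. For polynomially decaying eigenvalues, envelope components of rank comparable to $J$ and a link of order $\kappa\ge 3$, the threshold is $J^{2\kappa/(\kappa+2)}$. This exponent is below two for every link, whereas the corresponding exponent without an envelope is unbounded.

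*Keywords:* Computational threshold, envelope model, functional data, inverse regression, sufficient dimension reduction.

## 1. Introduction

Envelopes were proposed by Cook et al. [8, 9] to exploit the position of the relevant directions among the eigenspaces of a covariance matrix. Zhang et al. [25] carried the idea to the regression of a scalar $Y$ on a random function $X$ with covariance $\Sigma$. Their estimator applies powers of $\Sigma$ to the inverse regression kernel $\Lambda=\mathrm{var}\{\mathrm E(X\mid Y)\}$, estimated as in [24].

That work leaves two questions open. First, the method is model-free only under a coverage condition, which is also assumed in the minimax theory of functional inverse regression [7]. Second, consistency for a fixed model does not tell us what an envelope saves. Eigenfunctions far down the spectrum are hard to estimate, so it is unclear whether it helps to know that $Y$ depends on only a few of them.

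Without an envelope, the cost of dropping coverage is understood. For $J$ isotropic Gaussian predictors, Damian et al. [10, 11] showed that about $J^{\max(1,k^\star/2)}$ observations suffice in polynomial time and are needed by low-degree methods. Here $k^\star$, the generative leap exponent of the link, can be arbitrarily large; see also [13, 19]. A covariance aligned with the index is known to speed up gradient methods [4, 5, 21]. Those results use spikes or other directions of large variance, and do not give a sharp threshold for an eigenfunction surrounded by others with nearly the same eigenvalue.

The aim of this paper is to find that threshold. For Gaussian curves, a fixed link and finitely many separated envelope eigenvalues, we define a number $n_*$ from the link and the spectrum. Theorem 1 recovers the envelope from $p+n_*$ observations, up to logarithms, where $p$ is the usual effective dimension. Proposition 1 shows that $p$ is needed by estimators spanned by the curves. Theorem 2 shows, under a moment condition, that for $n\ge p$ low-order tests of the envelope dimension need $n_*$ observations, again up to logarithms. These tests may use the curves in any way, and may know both the link and the spectrum.

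As a motivating example, let the eigenvalues be $l^{-2}$, $l\ge1$. Let $Y$ be the sign of the product of the scores of ranks $J,2J,\dots,6J$, plus Gaussian noise. Then $\Lambda=0$, and all inverse moments of order below six are uninformative. The method of [10], applied to the first $6J$ scores, uses about $J^3$ curves. Estimating the relevant eigenfunctions from the curves alone takes about $J^2$ [23]. Our threshold is $J^{3/2}$. At this sample size the curves confine each eigenfunction to about $J^{1/2}$ sample components, and the responses locate it among them.

## 2. Functional envelope and its threshold

### 2.1. Sufficient dimension reduction with Gaussian curves

Let $X$ take values in $\mathcal H=L^2(\mathcal T)$, with covariance $\Sigma=\sum_l\theta_l\,\phi_l\otimes\phi_l$, where $\theta_l>0$ and $\sum_l\theta_l<\infty$. As in [25], the envelope $\mathcal E=\mathcal E_\Sigma(\mathcal S_{Y|X})$ is the smallest reducing subspace of $\Sigma$ that contains the central subspace. We assume that it has finite dimension $u$, and number the eigenpairs so that $\mathcal E=\mathrm{span}(\phi_1,\dots,\phi_u)$. Thus the $\theta_l$ need not be decreasing.

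Put $Z_j=\theta_j^{-1/2}\langle\phi_j,X\rangle$ and $Z=(Z_1,\dots,Z_u)$. Then $Y$ is independent of $X$ given $Z$, and no subvector $Z_R$ with $R\subsetneq[u]=\{1,\dots,u\}$ has this property. We call the law of $(Y,Z)$ the *link*. Limits are taken as $n\to\infty$, and $\Sigma$ may depend on $n$.

C1. The observations are independent copies of $(X,Y)$, and $X$ is centered, Gaussian and fully observed.

C2. The dimension $u$ and the link do not depend on $n$.

C3. For a constant $c_0>0$, $|\log(\theta_i/\theta_j)|\ge c_0$ for all distinct $i,j\le u$.

Condition C3 is empty when $u=1$. It requires no gap between the envelope eigenvalues and the others.

### 2.2. Definition of the threshold

Let $H_\alpha(z)=\prod_jH_{\alpha_j}(z_j)$ denote the monic Hermite polynomials.

**Definition 1.** *For $R\subsetneq[u]$, let $\mathcal A(R)$ be the set of nonzero multi-indices $\alpha$ supported outside $R$ for which $\mathrm E\{H_\alpha(Z)\mid Y,Z_R\}$ is not almost surely zero. The order of the link is*
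$$\kappa=\max_{R\subsetneq[u]}\ \min_{\alpha\in\mathcal A(R)}|\alpha|.$$

Each $\mathcal A(R)$ is nonempty. Otherwise completeness of the Hermite system would make $Z_{R^c}$ independent of $(Y,Z_R)$, and $Z_R$ would be sufficient. By Dickson's lemma, the set $\mathcal A_0(R)$ of coordinatewise minimal elements of $\mathcal A(R)$ is finite. Let $k_0$ be the largest degree occurring in these sets.

These conditional moments are the ones used in [10], except that we condition only on reducing subspaces. Related coordinatewise notions appear in [1, 15].

**Definition 2.** *For $j\le u$ and $m\in\mathbb N$, let*
$$D_j(m)=\max\Big\{N\in\mathbb N:\ \#\big\{l:|\theta_l/\theta_j-1|\le\min(1/2,\sqrt{N/m})\big\}\ge N\Big\},$$
*and define*
$$\Phi(m)=\max_{R\subsetneq[u]}\ \min_{\alpha\in\mathcal A(R)}\ \prod_jD_j(m)^{\alpha_j/2},\qquad n_*=\min\{m\in\mathbb N:\Phi(m)\le m\}.\tag{1}$$

In a sample of size $m$, a group of $N$ equal eigenvalues spreads over a relative width of order $\sqrt{N/m}$. So $D_j(m)$ counts the directions that $m$ curves confuse with $\phi_j$.

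Write $p(\mu)=\sum_l\theta_l/(\theta_l+\mu)$. The effective dimension is $p=p(\theta_{\min})$, where $\theta_{\min}=\min_{j\le u}\theta_j$. We have $1\le D_j(m)\le3p$, and both $D_j$ and $\Phi$ are nonincreasing.

**Remark 1.** (The coverage condition) Under the conditions of [25], $\mathrm E(Z_j\mid Y)\ne0$ for every $j\le u$, so $\kappa=k_0=1$. Order one is also possible without coverage. Let $Y$ encode $\mathrm{sign}(Z_1+Z_2)$ together with a binary response to $Z_1-Z_2$ whose first informative inverse moment has order $k\geq2$. The generative leap exponent is then $k$, but $\kappa=1$.

## 3. Estimation procedure and consistency

### 3.1. Sample scores

For ease of notation, the procedure uses $2n$ observations. Its only input is a fixed integer $k\ge k_0$. Put $L=\log n$ and $b=\lceil\log L\rceil$. A quantity is called *small* if it is $O(L^{-c})$ for some $c>0$. Constants depend only on the link, $c_0$ and $k$.

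Let $(\widehat\theta_a,\widehat\phi_a)$ be the eigenpairs, in decreasing order, of $\widehat\Sigma=n^{-1}\sum_{i\le n}X_i\otimes X_i$. Define $\widehat p(\mu)$ from $\widehat\Sigma$ as $p(\mu)$ is defined from $\Sigma$, and set
$$\mathcal I=\{a:\widehat\theta_a>0,\ \widehat p(\widehat\theta_a)\le n/L^6\},\qquad \xi(x)=\big(\widehat\theta_a^{-1/2}\langle\widehat\phi_a,x\rangle\big)_{a\in\mathcal I}.$$
Note that $|\mathcal I|\le2n/L^6$. The next lemma locates $\phi_j$ even when no single sample eigenfunction is close to it.

**Lemma 1.** *Assume C1 and C2, let $n\ge pL^9$, and put $m=\lfloor n/L^4\rfloor$. With probability tending to one, the following statements hold.*

*(i) For a new curve $X$, $\|\mathrm{cov}\{\xi(X)\mid\widehat\Sigma\}-I\|$ is small.*

*(ii) For each $j\le u$ there is a set $I_j\subseteq\mathcal I$ of consecutive indices such that*
$$|I_j|\le CL\,D_j(m),\qquad\max_{a\in I_j}|\widehat\theta_a/\theta_j-1|\le C/L,\qquad\sum_{a\in I_j}\langle\widehat\phi_a,\phi_j\rangle^2\ge1-C/L.$$

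The proof uses the resolvent method of local laws, see [16], and needs no regularity of the spectrum.

### 3.2. Estimating the envelope

Split the remaining observations into batches of size $2n'$, where $n'=\lfloor n/L^2\rfloor$. The procedure keeps a vector $\widehat Z(x)$ of estimated scores, initially empty, and a set of *available* indices, initially $\mathcal I$. A *window* is a set of consecutive available indices whose sample eigenvalues differ by a factor of at most $e^{1/b}$.

Let $\mathcal F$ consist of the sines and cosines of $\omega^\top(y,z)$, where the coordinates of $\omega$ lie in $b^{-1}\mathbb Z\cap[-b,b]$. For $f\in\mathcal F$ and $q\le k$, a batch gives the tensor
$$\widehat M=\frac1{n'}\sum_{i=1}^{n'}f\{Y_i,\widehat Z(X_i)\}\ \mathrm{Re}\big[\{\xi(X_i)+\mathrm i\,\xi(X_i')\}^{\otimes q}\big],\tag{2}$$
where the $X'_i$ are the curves in the second half of the batch. The imaginary copy produces exact Hermite moments although the covariance of $\xi$ is unknown. Repeat the following round at most $b$ times, stopping if no window remains.

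1. *Search.* Consider every $q\le k$, $f\in\mathcal F$ and list of windows $W_1,\dots,W_q$. For each $s\le q$, restrict (2) to $W_1\times\dots\times W_q$ and unfold it into a matrix with rows indexed by $W_s$. From a standard normal start, iterate $x\mapsto AA'^\top x$ for $\lceil2L\rceil$ steps. At each step, $A$ and $A'$ are these matrices from two new batches. Normalize the result to obtain $w_s$. All candidates share the same batches.

2. *Validation.* On a new batch, select the candidate with the largest $|\widehat M(w_1,\dots,w_q)|$. Stop if this value is below $1/b$.

3. *Refinement.* Let $W^+$ contain the available indices whose eigenvalues are within a factor $e^{1/b}$ of one in $W_1$. On a new batch, restrict $\widehat M(\cdot,w_2,\dots,w_q)$ to $W^+$ and normalize it to obtain $\widehat v$. Record $\widehat\gamma=\sum_a\widehat v_a\widehat\phi_a$, append $\widehat v^\top\xi(x)$ to $\widehat Z(x)$, and make $W^+$ unavailable.

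This uses $O(bL)$ of about $L^2/2$ batches, and $n^{O(k)}$ arithmetic operations on the responses and the inner products of the curves. Step 1 combines tensor unfolding [20] with the noisy power method [14]. Conditioning on directions already found follows [10, 13]. Let $\widehat u$ be the number of recorded directions.

**Theorem 1.** *Assume C1–C3, and let $k\ge k_0$ and $n\ge pL^{k+8}$. Then $\Pr(\widehat u\le u)\to1$. If also $n\ge n_*L^{k+8}$, then with probability tending to one $\widehat u=u$ and, after relabeling and sign changes,*
$$\|\widehat\gamma_j-\phi_j\|_{\mathcal H}\qquad\text{and}\qquad\mathrm E\big[\{\widehat Z_j(X)-Z_j\}^2\mid\mathrm{data}\big]$$
*are small for every $j\le u$. In particular, the projection onto $\mathrm{span}(\widehat\gamma_1,\dots,\widehat\gamma_{\widehat u})$ is consistent for $P_{\mathcal E}$.*

The first assertion also holds, by the same proof, when $Y$ is independent of $X$, with $u=0$ and $p=1$. Some condition involving $p$ is unavoidable for the usual estimators.

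**Proposition 1.** *Assume C1 and $n/p\to0$, and let $\theta_j=\theta_{\min}$. The projection of $\phi_j$ onto $\mathrm{span}(X_1,\dots,X_n)$ has squared norm $O_p(n/p)$. Hence no estimator contained in this span is consistent for $\mathcal E$.*

### 3.3. Dimension selection

We next show that $n_*$ is a barrier even to detecting the right dimension.

**Definition 3.** *A statistic has order $\ell$ if it is a sum of terms, square integrable under the null hypothesis, each depending on all $n$ curves and on at most $\ell$ responses.*

This is a version of the low-degree framework [6, 18] that leaves the curves unrestricted. Any whitening, truncation or eigendecomposition of $\widehat\Sigma$ is allowed. For example, if $\widehat\Lambda$ is the cumulative slicing kernel and $h$ is bounded, then $\mathrm{tr}[\{h(\widehat\Sigma)\widehat\Lambda\}^r]$ has order $3r$.

C4. For each $R\subsetneq[u]$, the law of $Y$ given $Z=z$ has a density $1+g_R(y,z)$ relative to the law of $Y$ given $Z_R=z_R$. Moreover, $g_R(Y,Z)$ has a finite fourth moment when $Y$ is drawn from the latter law.

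This holds for a bounded regression function with additive Gaussian noise, and for categorical responses with conditional probabilities bounded away from zero.

Put $m=n_*-1$ and let $R$ attain the maximum in $\Phi(m)$. For each $j\notin R$, choose a set $S_j$ of $D_j(m)$ indices, including $j$, on which $|\theta_l/\theta_j-1|\le\{D_j(m)/m\}^{1/2}$. Under the conditions below, these sets are disjoint from each other and from $R$ for large $n$. Let $O$ act as an independent Haar orthogonal map on each $\mathrm{span}(\phi_l:l\in S_j)$, and as the identity elsewhere. Given $O$, draw $n$ curves with covariance $O\Sigma O^\top$.

- Under $P_1$, the responses follow the given link applied to the scores along $O\phi_1,\dots,O\phi_u$.
- Under $P_0$, they follow the law of $Y$ given $Z_R$.

The envelope dimension is $u$ under $P_1$ and smaller under $P_0$. Under both, the curves have the same law and the covariance has exactly the given spectrum.

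**Theorem 2.** *Assume C1–C4, and let $\ell\ge1$ possibly depend on $n$. If $p\le n$ and $n(\ell\log n)^{k_0+1}<n_*$, then*
$$\sup_T\frac{|\mathrm E_1T-\mathrm E_0T|}{\{\mathrm{var}_0(T)\}^{1/2}}\to0,$$
*where the supremum is over nonconstant statistics of order $\ell$.*

By Theorem 1, the rule that rejects when $\widehat u=u$ distinguishes these hypotheses once $n\ge(p+n_*)L^{k+8}$.

**Remark 2.** (Scope of the lower bound) Theorem 2 concerns testing with a specified class of statistics. Such bounds are commonly taken as evidence of computational hardness, but they do not exclude every polynomial-time algorithm. Some restriction is necessary, because exhaustive search distinguishes $P_0$ from $P_1$ whenever $n/p\to\infty$. Indeed, given $O$, under $P_1$ some fixed event in $(Y,Z_R)$ has a fixed nonzero covariance with an intersection of at most $u$ half-spaces in the rotated coordinates. Under $P_0$ all such covariances vanish. These intersections have Vapnik–Chervonenkis dimension $O(p)$, so the covariances can be estimated uniformly.

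## 4. Examples

**Corollary 1.** *Fix a link of order $\kappa$, assume C1–C3, and let $J\to\infty$. Then $p+n_*$ has the following orders.*

| Spectrum | Order of $p+n_*$ |
|---|---|
| (a) Eigenvalues $l^{-a}$ with $a>1$; all envelope ranks $\asymp J$ | $J^{\max\{1,\,2\kappa/(\kappa+2)\}}$ |
| (b) Eigenvalues $e^{-al}$ with $a>0$; largest envelope rank $J$ | $J$ |
| (c) Each envelope eigenvalue has multiplicity $\asymp J$, and $p\asymp J$ | $J^{\max(1,\,\kappa/2)}$ |
| (d) $u=1$ and $\theta_1=1+\delta$ with $0<\delta\le1/2$; $J$ eigenvalues equal 1; the rest sum to at most $1/4$ | $J+\min(J^{\kappa/2},J/\delta^2)$ |

In case (c), the curves cannot separate an envelope direction from the rest of its eigenspace, and the isotropic exponent reappears with $\kappa$ in place of $k^\star$. Case (d) takes the better of using the responses and using the spike. In case (a), for $\kappa\ge3$, the combination is polynomially better than either $J^{\kappa/2}$ or $J^2$.

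For $Y=\mathrm{sign}(Z_1\cdots Z_u)+\epsilon$ with Gaussian $\epsilon$, the set $\mathcal A(R)$ consists of the multi-indices whose entries outside $R$ are all odd. Thus $\kappa=u$, and C4 holds. Taking $u=6$ in case (a) gives the example of Section 1.

## Appendix

We use the following standard facts. Below, $\|\cdot\|_F$ is the Frobenius norm.

**F1** [17]. If a centered Gaussian vector has covariance $B$ with $\|B\|\le1$, its sample covariance satisfies $\mathrm E\|\widehat B-B\|\le C\{(\mathrm{tr}B/n)^{1/2}+\mathrm{tr}B/n\}$.

**F2** [22]. For standard normal $z$, a complex matrix $A$ and $x\ge1$, $\Pr(|z^\top Az-\mathrm{tr}A|>x\|A\|_F)\le4e^{-cx}$.

**F3** [12]. For an $n\times N$ standard normal matrix $A$, the square roots of the eigenvalues of $A^\top A$ lie within $2\sqrt N$ of $\sqrt n$ with probability at least $1-2e^{-N/2}$.

**F4** [2, Section 4.4]. Each component of the orthogonal group $O(N)$ has Ricci curvature $(N-2)/4$ in the Frobenius metric. Let $N\ge8$, and consider a density proportional to $e^{-V}$ on one component, with $\mathrm{Hess}\,V\ge-N/8$. By the Bakry–Émery criterion, every 1-Lipschitz $F$ satisfies $\Pr(|F-\mathrm EF|>x)\le2e^{-cNx^2}$.

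**F5** [3, Chapter 2]. Expand $f=\sum_sf_s$ in spherical harmonics on a sphere in $\mathbb R^n$. Let $t,t'$ be points of the sphere whose angle has cosine $x$. For Haar distributed $Q\in O(n)$,
$$\mathrm E\{f(Qt)f(Qt')\}=\sum_sP_s(x)\,\mathrm Ef_s(Qt)^2,\qquad P_s(x)=\mathrm E\big(x+\mathrm i\sqrt{1-x^2}\,w\big)^s,$$
where $w$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$.

**Proof of Lemma 1.** All assertions below hold on an event of probability tending to one.

*Part (i).* Choose $\mu$ with $p(\mu)=4n/L^6$. Fact F1, applied to $(\Sigma+\mu)^{-1/2}X$, gives
$$-L^{-2}(\Sigma+\mu)\preceq\widehat\Sigma-\Sigma\preceq L^{-2}(\Sigma+\mu).$$
Chebyshev's inequality gives $\mathrm{tr}\{\widehat\Sigma(\Sigma+\mu)^{-1}\}\ge p(\mu)/2$. Hence $\widehat p(\mu)>n/L^6$, so $\widehat\theta_a>\mu$ on $\mathcal I$. For $h\in\mathrm{span}(\widehat\phi_a:a\in\mathcal I)$ it follows that $|\langle h,(\Sigma-\widehat\Sigma)h\rangle|\le4L^{-2}\langle h,\widehat\Sigma h\rangle$, which proves (i).

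*Part (ii).* By concavity, $\mathrm E\,\widehat p(\theta_{\min}/2)\le2p$. Thus $\widehat p(\theta_{\min}/2)\le pL\le n/L^8$, and $\mathcal I$ contains every $a$ with $\widehat\theta_a\ge\theta_{\min}/2$.

Fix $j$ and rescale so that $\theta_j=1$. Put $\eta^2=D_j(m)/m$, so that $L^4/n\le\eta^2\le CL^{-5}$. For $\eta\le x\le1/2$, the integer $\lfloor mx^2\rfloor+1$ exceeds $D_j(m)$. Therefore $\#\{l:|\theta_l-1|\le x\}\le2mx^2$. Summing dyadically, and bounding the terms with $|\theta_l-1|>1/2$ by $C\theta_l/(1+\theta_l)$, gives
$$\sum_l\frac{\theta_l}{(1-\theta_l)^2+\theta_l^2\eta^2}\le C(p+mL)\le CmL.\tag{3}$$

Let $z_l\in\mathbb R^n$ hold the standardized scores of the curves along $\phi_l$. The matrix $G=n^{-1}\sum_l\theta_lz_lz_l^\top$ has the same nonzero eigenvalues as $\widehat\Sigma$. Let $G_l$ omit the $l$th term. For $\zeta=x+\mathrm i\eta$ with $x\in[1/2,3/2]$, put
$$K=(G-\zeta)^{-1},\quad K_l=(G_l-\zeta)^{-1},\quad s=n^{-1}\mathrm{tr}K,\quad s_l=n^{-1}z_l^\top K_lz_l.$$
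The Sherman–Morrison formula gives
$$Kz_l=\frac{K_lz_l}{1+\theta_ls_l},\qquad\langle\phi_l,(\widehat\Sigma-\zeta)^{-1}\phi_l\rangle=-\frac1{\zeta(1+\theta_ls_l)},\qquad|\mathrm{tr}K-\mathrm{tr}K_l|\le\frac1\eta.\tag{4}$$
At most $2\widehat p(1)\le n/2$ eigenvalues of $G$ exceed one. Hence $\mathrm{Im}\,s=\eta\|K\|_F^2/n\ge\eta/8$, and (4) yields $\|K_l\|_F^2\le\|K\|_F^2+\eta^{-2}\le2\|K\|_F^2$.

Let $B_l$ be the event that $|s_l-n^{-1}\mathrm{tr}K_l|\le CL\|K_l\|_F/n+n^{-2}$ for every $x\in[1/2,3/2]$. Fact F2 on a polynomially fine grid gives $\Pr(B_l^c)\le n^{-10}$, since all the functions involved are $Cn$-Lipschitz when $\|z_l\|^2\le2n$. On $B_l$,
$$|s_l-s|\le C\{L(n\eta^2)^{-1/2}+(n\eta^2)^{-1}\}\,\mathrm{Im}\,s\le(C/L)\,\mathrm{Im}\,s.\tag{5}$$
By a union bound, $B_l$ holds for each of the at most $2p$ indices with $\theta_l\ge1$. Since $\sum_{\theta_l<1}\theta_l\le2p$, the Cauchy–Schwarz and Markov inequalities then give
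$$\sum_l\frac{\theta_l\|z_l\|^2}{n\eta^2}\mathbf 1(B_l^c)\le1.\tag{6}$$

We now choose $x$. Since $\zeta s+1=n^{-1}\sum_a\widehat\theta_a/(\widehat\theta_a-\zeta)$,
$$\int_{1/2}^{3/2}|\zeta s+1|\,dx\le CL\,\widehat p(1)/n\le CL^{-7}.$$
Each of $[1-2/L,1-1/L]$ and $[1+1/L,1+2/L]$ therefore contains a point where $s=-1/x+O(L^{-2})$. By continuity, $\mathrm{Re}\,s=-1$ for some $x$ with $|x-1|\le2/L$. Fix this $x$, and put
$$Q=\sum_a\frac{\widehat\theta_a}{|\widehat\theta_a-\zeta|^2}=\frac1n\sum_l\theta_l\|Kz_l\|^2=\sum_l\frac{\theta_l\,\mathrm{Im}\,s_l}{\eta\,|1+\theta_ls_l|^2}.$$
Here $|1+\theta_ls|^2=(1-\theta_l)^2+\theta_l^2(\mathrm{Im}\,s)^2$, and (5) gives $|1+\theta_ls_l|\ge|1+\theta_ls|/2$ on $B_l$. Thus (3) and (6) imply
$$Q\le1+CmL\,(\mathrm{Im}\,s)/\eta.$$
On the other hand, $|\zeta|^2\le|y-\zeta|^2+2xy$ for real $y$, so $|\zeta|^2(\mathrm{Im}\,s)/\eta\le1+2xQ/n$. Because $mL/n\le L^{-3}$, these inequalities give
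$$Q\le CmL,\qquad\mathrm{Im}\,s\le\eta(1+C/L).$$

Let $I_j=\{a:|\widehat\theta_a-x|\le\eta\}$. Then $|I_j|\le C\eta^2Q\le CLD_j(m)$, and the eigenvalues in $I_j$ are within $C/L$ of one. By (5), $|1+s_j|\le\eta(1+C/L)$. Hence (4) and the Cauchy–Schwarz inequality give
$$\sum_a\langle\widehat\phi_a,\phi_j\rangle^2\frac{\eta^2}{|\widehat\theta_a-\zeta|^2}\ge\frac{\eta^2}{|\zeta|^2|1+s_j|^2}\ge1-\frac CL,$$
where the sum runs over a complete eigenbasis. The fraction in the sum is at most one, and at most $1/2$ outside $I_j$. This proves (ii). □

**Proof of Theorem 1.** Condition on the first $n$ curves and assume the conclusions of Lemma 1. The vector $v_j=\mathrm{cov}\{\xi(X),Z_j\}$ has entries $(\theta_j/\widehat\theta_a)^{1/2}\langle\widehat\phi_a,\phi_j\rangle$, and $\|v_j\|^2\le\|\mathrm{cov}(\xi)\|$. So both $v_j$ and $(\langle\widehat\phi_a,\phi_j\rangle)_{a\in\mathcal I}$ are within a small distance of a unit vector $e_j$ supported on $I_j$. By C3, the $I_j$ are disjoint for large $n$.

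*Moments of (2).* Distinct monomials in independent circular complex Gaussian variables are orthogonal. Since $\|\mathrm{cov}(\xi)\|\le2$, every tensor $B$ satisfies
$$\mathrm E\langle B,\mathrm{Re}(\xi+\mathrm i\xi')^{\otimes q}\rangle^2\le C\|B\|_F^2.$$
Consequently, with $\sigma^2=CL^2/n$ and for any square integrable $F$,
$$\mathrm{var}\langle B,\widehat M\rangle\le\sigma^2\|B\|_F^2,\qquad\big\|\mathrm E\{F\,\mathrm{Re}(\xi+\mathrm i\xi')^{\otimes q}\}\big\|_F\le C(\mathrm EF^2)^{1/2}.\tag{7}$$

*Induction.* Suppose that at the start of a round, for some $R\subseteq[u]$:

- the recorded scores and directions are within a small distance of $Z_j$ and $\phi_j$, $j\in R$;
- the available set contains $I_j$ for $j\notin R$ and misses $I_j$ for $j\in R$.

Signs and order do not matter, because $\mathcal F$ is invariant under changing them. We condition on all batches already used.

Recall that $\mathrm E(z+\mathrm iz')^r=H_r(z)$ for fixed $z$ and standard normal $z'$, and that scores outside the envelope are independent of $(Y,Z)$. Each $f\in\mathcal F$ is $Cb$-Lipschitz, so by (7) replacing $\widehat Z$ with $Z_R$ has a small effect. Thus, on the available indices and uniformly in $f$,
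$$\mathrm E\widehat M=\sum_{j_1,\dots,j_q\in[u]\setminus R}\mathrm E\{f(Y,Z_R)H_\alpha(Z)\}\,e_{j_1}\otimes\dots\otimes e_{j_q}+\text{a tensor of small norm},\tag{8}$$
where $\alpha$ counts the multiplicities in $(j_1,\dots,j_q)$.

There are at most $n^{2k+1}$ candidates, and the summands of their validation statistics have bounded moments of every fixed order. Markov's inequality with a high moment shows that, with probability tending to one, all these statistics are within $n^{-1/4}$ of their means. If $R=[u]$, all the means are small by (8), and the procedure stops.

*An accepted candidate gives a new direction.* For an accepted candidate, (8) gives $\mathrm E\widehat M(\cdot,w_2,\dots,w_q)=\sum_{j\notin R}a_je_j$ up to a small error, with $|a_j\langle e_j,w_1\rangle|\ge c/b$ for some $j$. Then $W_1$ meets $I_j$. Hence $W^+$ contains $I_j$ and, by C3, misses the other $I_{j'}$.

The sampling error in Step 3 has mean square at most $\sigma^2|\mathcal I|\le CL^{-4}$. Since $|a_j|\ge c/b$, the vector $\widehat v$ is within a small distance of $e_j$, up to sign. It follows that $\|\widehat\gamma-\phi_j\|_{\mathcal H}$ is small, and so is
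$$\mathrm E(\widehat v^\top\xi-Z_j)^2=\widehat v^\top\mathrm{cov}(\xi)\,\widehat v-2\widehat v^\top v_j+1.$$
The induction hypothesis now holds for $R\cup\{j\}$. At most $u+1$ rounds are involved, so $\Pr(\widehat u\le u)\to1$.

*The procedure does not stop early.* Let $R\ne[u]$ and $n\ge n_*L^{k+8}$. Then $m=\lfloor n/L^4\rfloor\ge n_*$, so some $\alpha\in\mathcal A_0(R)$ satisfies $\prod_jD_j(m)^{\alpha_j}\le n_*^2$. The function $\omega\mapsto\mathrm E\{e^{\mathrm i\omega^\top(Y,Z_R)}H_\alpha(Z)\}$ is continuous and not identically zero. There are finitely many pairs $(R,\alpha)$, so for large $n$ some $f\in\mathcal F$ has $|\mathrm E(fH_\alpha)|\ge c$.

Take this $f$ and the windows $W_s=I_{j_s}$, where $(j_1,\dots,j_q)$ has multiplicities $\alpha$. Fix $s$, and let $\bar A$ be the $N\times N'$ mean of the unfolded matrix. By (8), $\bar A\bar A^\top$ has top eigenvalue $\nu\ge c^2/2$, its other eigenvalues are at most $\nu/4$, and its top eigenvector $e$ is within a small distance of $\pm e_{j_s}$.

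Write $A=\bar A+\Delta$ and $A'=\bar A+\Delta'$. The error in one iteration is
$$r=\Delta\bar A^\top x+\bar A\Delta'^\top x+\Delta\Delta'^\top x.$$
We have $N\le CLp$ and $NN'\le CL^kn_*^2$. By (7) and independence, every unit vector $h$ satisfies
$$\mathrm E\langle h,r\rangle^2\le C(\sigma^2+\sigma^4N')\|x\|^2\le CL^{-6}N^{-1}\|x\|^2.$$
Summing over a basis bounds $\mathrm E\|r\|^2$. With probability $1-O(1/L)$, every iteration therefore has
$$\|r\|\le L^{-2}\|x\|,\qquad|\langle e,r\rangle|\le L^{-2}N^{-1/2}\|x\|.$$

Let $\tau$ be the tangent of the angle between $x$ and the line through $e$. Initially $\tau\le L\sqrt N$ with probability tending to one. While this holds, an iteration replaces $\tau$ by at most
$$\frac{\nu\tau/4+L^{-2}(1+\tau)}{\nu-2/L}\le\frac\tau2+\frac C{L^2}.$$
After $\lceil2L\rceil$ iterations, $\tau$ is small. This holds for every $s$, so the candidate has validation value at least $c/2>1/b$. Some candidate is therefore accepted. □

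**Proof of Proposition 1.** Rescale so that $\theta_j=1$. Letting $\zeta\to0$ in the middle identity of (4), the squared norm equals $s_j/(1+s_j)$, where $s_j=z_j^\top(nG_j)^{-1}z_j$. Put $w_l=\min(\theta_l,1)$ and $W=\sum_{l\ne j}w_l\ge p-1$. Then $nG_j\succeq\sum_{l\ne j}w_lz_lz_l^\top$. By Bernstein's inequality on a net of the unit sphere, the last matrix is within $O_p(n+\sqrt{nW})=o_p(W)$ of $WI$. Hence $s_j=O_p(n/p)$. □

For Theorem 2, put $m=n_*-1$, $\lambda=\ell\log n$ and $r_0=k_0\ell$. Since $n_*\le(3n)^{k_0/2}+1$, its assumptions give
$$\lambda^2=o(n),\qquad m\ge n\lambda^{k_0+1}/2,\qquad D_j(m)\le3n.$$
The relative widths of the sets $S_j$ thus tend to zero, and C3 gives the disjointness claimed in Section 3.3.

**Lemma 2.** *Under the conditions of Theorem 2, fix $j\notin R$. Put $N=D_j(m)$ and $\rho_j=\min(1,C\lambda/\sqrt N)$. Let $\mathbf X$ be the $n\times N$ matrix of coordinates of the curves in $\mathrm{span}(\phi_l:l\in S_j)$, let $O_j$ be the Haar map on this span, and let $t\sim\mathcal N(0,I_n)$ hold the scores along $O_j\phi_j$.*

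*There are a $\sigma$-field $\mathcal G_j$ with $\sigma(\mathbf X)\subseteq\mathcal G_j\subseteq\sigma(\mathbf X,O_j)$ and an event $\Omega_j\in\mathcal G_j$ with $\Pr(\Omega_j^c)\le n^{-4\ell}$ that have the following property for large $n$. If $f\in L^2$ depends on at most $\ell$ coordinates of $t$, and $f^{(r)}$ is its Hermite component of degree $r$, then*
$$\mathrm E\big[\mathbf 1(\Omega_j)\,\mathrm E\{f(t)\mid\mathcal G_j\}^2\big]\le\sum_r\rho_j^{\,r\wedge r_0}\|f^{(r)}\|^2.\tag{9}$$

**Proof of Lemma 2.** If $\rho_j=1$, the claim is Jensen's inequality. So assume $N>C^2\lambda^2$, and rescale so that $\theta_j=1$.

*Step 1: the eigenfunction is spread over the sample components.* Let $\Theta$ be the diagonal matrix of the eigenvalues in $S_j$. Write $\mathbf X^\top\mathbf X=VDV^\top$ with $D=\mathrm{diag}(d_a)$, where $V=(\psi_a)$ is a measurable function of $\mathbf X^\top\mathbf X$. Given $\mathbf X$, the matrix $U=V^\top O_j$ has Haar density proportional to
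$$\exp\big[-\tfrac12\mathrm{tr}\{(\Theta^{-1}-I)U^\top(D-nI)U\}\big].\tag{10}$$
Put $y_a=U_{aj}$, so that $t=\sum_ay_a\mathbf X\psi_a$, and let $\mathcal G_j=\sigma(\mathbf X,|y_1|,\dots,|y_N|)$. The density (10) is invariant under sign changes of the rows of $U$. Hence, given $\mathcal G_j$, the signs of the $y_a$ are independent and uniform.

By F3, $\|D-nI\|\le C\sqrt{nN}$ outside an event of probability $2e^{-N/2}$. Also $\|\Theta^{-1}-I\|\le2\sqrt{N/m}$. Differentiating twice along geodesics bounds the Hessian of the exponent in (10) by
$$2\|\Theta^{-1}-I\|\,\|D-nI\|\le CN\sqrt{n/m}=o(N).$$
So F4 applies on each component of $O(N)$. There $y_a$ has mean zero, as changing the signs of two rows shows. Therefore the event
$$\Omega_j=\Big\{\|D-nI\|\le C\sqrt{nN},\ \ \max_ay_a^2\le C\lambda/N,\ \ \|t\|^2\ge n/2\Big\}$$
has the required probability. It lies in $\mathcal G_j$ because $\|t\|^2=\sum_ad_ay_a^2$.

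*Step 2: spherical harmonics.* Let $t'=\sum_a\varepsilon_ay_a\mathbf X\psi_a$ with new independent uniform signs. Given $\mathcal G_j$, this is an independent copy of $t$ with the same length. The cosine of their angle is $x=\sum_a\varepsilon_ad_ay_a^2/\|t\|^2$. On $\Omega_j$ the weights in this sum add to one and are at most $C\lambda/N$. So $x$ is conditionally sub-Gaussian with variance proxy $C\lambda/N$.

In F5 we have $|x+\mathrm i\sqrt{1-x^2}\,w|^2\le\min(1,x^2+w^2)$, and $w$ is sub-Gaussian with variance proxy $C/n$. Since $N\le3n$, on $\Omega_j$
$$\mathrm E\{|P_s(x)|\mid\mathcal G_j\}\le\mathrm E\{(x^2+w^2)^{(s\wedge r_0)/2}\mid\mathcal G_j\}\le\rho^{\,s\wedge r_0},\qquad\rho=\rho_j/2.$$
Rotating $\mathbf X$ on the left shows that the joint law of $(t,t',\mathbf 1(\Omega_j))$ is invariant under $O(n)$. Let $\Pi_s$ be the projection onto spherical degree $s$. By F5, the left side of (9) equals
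$$\mathrm E\{\mathbf 1(\Omega_j)f(t)f(t')\}\le\sum_s\rho^{\,s\wedge r_0}\|\Pi_sf\|^2=\sum_r\sum_s\rho^{\,s\wedge r_0}\|\Pi_sf^{(r)}\|^2.\tag{11}$$
The last equality holds because the Hermite projections commute with rotations.

*Step 3: from spherical degree to Hermite degree.* The map $H_\alpha\mapsto t^\alpha$ is a rotation-equivariant isometry onto polynomials with the inner product $\langle t^\alpha,t^\beta\rangle=\alpha!\,\mathbf 1(\alpha=\beta)$. In this inner product, the Laplacian $\nabla^2$ is adjoint to multiplication by $\|t\|^2$. In degree $r$, the range of $\Pi_s$ is zero unless $r=s+2h$ for an integer $h\ge0$. In that case it consists of the polynomials $\|t\|^{2h}P$ with $P$ harmonic of degree $s$. For such $P$,
$$\nabla^2(\|t\|^{2i}P)=2i(n+2s+2i-2)\|t\|^{2i-2}P.$$
The same identity in $\ell$ variables gives $\|\nabla^2F\|^2\le d(d+\ell)\|F\|^2$ for $F$ homogeneous of degree $d$ in those variables. Pairing $f^{(r)}$ with $\|t\|^{2h}P$ and using adjointness, we obtain
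$$\|\Pi_sf^{(r)}\|^2\le\|f^{(r)}\|^2\prod_{i=1}^h\frac{(s+2i)(s+2i+\ell)}{2i(n+2s+2i-2)}.$$

Put $r'=r\wedge r_0$ and let $s<r'$. Every factor is at most one, because $s(s+\ell)\le2(n-2-\ell)$ for large $n$. The first $\lceil(r'-s)/2\rceil$ factors are at most $Cr_0^2/n\le\rho^2$. Thus $\|\Pi_sf^{(r)}\|^2\le\rho^{\,r'-s}\|f^{(r)}\|^2$. The inner sum in (11) is then at most
$$(r'+1)\rho^{\,r'}\|f^{(r)}\|^2\le\rho_j^{\,r'}\|f^{(r)}\|^2.\qquad\square$$

**Proof of Theorem 2.** Write $Z^{(i)}$ for the envelope scores of curve $i$, and put $F_S=\prod_{i\in S}g_R(Y_i,Z^{(i)})$ for $S\subseteq[n]$. The likelihood ratio is
$$\frac{dP_1}{dP_0}=\sum_S\Psi_S,\qquad\Psi_S=\mathrm E_0(F_S\mid\mathrm{data}).$$
Under $P_0$ the responses are independent given the curves, and $g_R$ integrates to zero in $y$. So the $\Psi_S$ are orthogonal, and those with $|S|>\ell$ are orthogonal to every statistic of order $\ell$. By the Cauchy–Schwarz inequality, it suffices to prove
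$$\sum_{1\le|S|\le\ell}\mathrm E_0\Psi_S^2\to0.\tag{12}$$

Under $P_0$, the pairs $(\mathbf X,O_j)$ for different $j\notin R$ are independent. They are also independent of the responses and the remaining coordinates of the curves. Let $\mathcal G$ be generated by these last variables and all the $\mathcal G_j$, and put $\Omega=\bigcap_j\Omega_j$. Jensen's inequality and C4 give
$$\mathrm E_0\Psi_S^2\le\mathrm E_0\{\mathbf 1(\Omega)\,\mathrm E_0(F_S\mid\mathcal G)^2\}+C^{|S|}n^{-2\ell}.$$

Condition on the responses and on the scores in $R$. By Bayes' formula, the Hermite expansion of $z_{R^c}\mapsto g_R(y,z)$ has no constant term. Its other coefficients are $\mathrm E\{H_\alpha(Z)\mid Y=y,Z_R=z_R\}/\alpha!$. Every term in the expansion of $F_S$ is therefore a multiple of $\prod_{i\in S}H_{\alpha^{(i)}}(Z^{(i)})$ with $\alpha^{(i)}\in\mathcal A(R)$.

Choose $\beta^{(i)}\le\alpha^{(i)}$ in $\mathcal A_0(R)$. The total degree $r_j$ of such a term in the $j$th scores satisfies $r_j\wedge r_0\ge\sum_i\beta_j^{(i)}$.

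Inequality (9) compares two positive operators on functions of the coordinates in $S$, so it is preserved under tensor products over $j\notin R$. The resulting weight of each term is at most
$$\prod_{i\in S}\prod_{j\notin R}\rho_j^{\beta_j^{(i)}}\le\Big\{\frac{C\lambda^{k_0}}{\Phi(m)}\Big\}^{|S|}\le\Big(\frac{C}{n\lambda}\Big)^{|S|},$$
because $R$ attains the maximum in (1) and $\Phi(m)>m$. Also $\mathrm E_0F_S^2\le C^{|S|}$, and there are at most $n^s$ sets of size $s$. The sum in (12) is thus at most
$$\sum_{s=1}^\ell\big\{(C/\lambda)^s+(Cn)^sn^{-2\ell}\big\}\to0.\qquad\square$$

**Proof of Corollary 1.** In every case $p\asymp J$. In (a), the number of eigenvalues within relative distance $x\le1/2$ of $\theta_j$ is of order $1+Jx$. For $m\ge J$ this gives $D_j(m)\asymp1+J^2/m$, and hence $\Phi(m)\asymp(1+J^2/m)^{\kappa/2}$. Solving $\Phi(m)\le m$ gives the result. In (b) the $D_j$ are bounded, and in (c) they are of order $J$. In (d), $D_1(m)=J+1$ if $m\le(J+1)(1+\delta)^2/\delta^2$, and $D_1(m)=1$ otherwise. □
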